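# Recommendation systems: the value of the last purchase

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that knew how tastes are distributed among its customers could make the best use of each purchase history. We ask whether this ability can be learned from the histories themselves, in the model of Kumar, Raghavan, Rajagopalan and Tomkins with $k$ clusters and $s$ purchases per user.

It cannot, however many users there are. For every fixed $s\ge2$, the best competitive ratio against such a recommender is $\Theta(k^{-1/3})$. An algorithm that holds out one purchase per user attains this order. As $k$ grows, its ratio tends to one exactly when $s/\sqrt{k\log k}\to\infty$.

## 1 Introduction

Collaborative filtering rests on the hope that a large population can compensate for short individual histories. Kumar, Raghavan, Rajagopalan and Tomkins [8] gave a model in which this hope can be tested. With two purchases per user and $k$ clusters, they found the best worst-case ratio against a benchmark that knows every user's preferences: it is $2/(\sqrt k+1)$. Once the clusters are known, this ratio is attained by a rule that ignores all other users.

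Their Examples 1 and 2 show that one can do better on particular populations, because the right response to a history depends on what kinds of users exist. This suggests a question that worst-case ratios against their benchmark do not address. *Given unlimited users, how close can an algorithm come to the best rule for the population it actually faces?*

The obstacle is a single purchase. The best response to $s$ purchases is the likeliest cluster of purchase number $s+1$, and the data contain no histories of that length. We measure the resulting loss. There are two contributions:

1. The optimal competitive ratio, up to a constant factor, for every fixed $s$ (Section 3). The impossibility result applies to all algorithms and any number of users.
2. The history length at which the last purchase stops mattering, with matching bounds on its value on both sides of that threshold (Section 4).

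## 2 The model

We use the model of [8] with one additional benchmark.

**Users and utility.** There are $m$ users and $n$ items. The items are divided into $k\ge2$ clusters, each with more than $s\ge2$ items. User $e$ has a probability vector $p(e)$ on $[k]$ and makes $s$ independent purchases. Each purchase is a uniform item from a cluster drawn from $p(e)$. An algorithm sees all the samples and recommends a new item to each user. An item of cluster $i$ has utility $p_i(e)$. We write $\Pi(\mathrm{ALG},p)$ for the expected total utility.

Unless stated otherwise, algorithms know the clusters. The choice of item within a cluster then carries no information, so we identify items with their clusters. We regard samples as sequences; an unordered sample can be ordered at random.

**Notation.** A *population* $\mu$ is a finitely supported distribution on probability vectors. For $x\in[k]^t$ let $M_\mu(x)=\mathbf E_{p\sim\mu}\prod_j p_{x_j}$. A *$t$-rule* is a possibly randomized map $\delta:[k]^t\to[k]$. Its utility is $\mathbf E\,p_{\delta(X)}$, where $p\sim\mu$ and $X$ consists of $t$ draws from $p$. The best $t$-rule has utility
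$$V_t(\mu)=\sum_{x\in[k]^t}\max_i M_\mu(x,i).$$
This is nondecreasing in $t$. Recommending the cluster of the first purchase shows that, for $t\ge1$,
$$V_t(\mu)\ \ge\ \mathbf E\|p\|_2^2\ \ge\ 1/k. \tag{1}$$
The largest possible gain from the last purchase is
$$G(k,s)=\sup_\mu \frac{V_s(\mu)}{V_{s-1}(\mu)} .$$

**Benchmarks.** In [8], the *weak* benchmark knows the clusters, and the *strong* benchmark also knows each $p(e)$. Let $\mu_p$ be the empirical distribution of $p(1),\dots,p(m)$. The *population benchmark* knows the clusters and $\mu_p$, but not which user has which vector. It applies the best $s$-rule and earns $mV_s(\mu_p)$.

The *ratio* of an algorithm on $m$ users is $\inf_p\Pi(\mathrm{ALG},p)/(mV_s(\mu_p))$. Let $\rho(k,s)$ be the limit superior, as $m\to\infty$, of the best achievable ratio. Theorem 1 of [8] implies $\rho(k,s)\ge2/(\sqrt k+1)$.

### 2.1 Related research areas

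Kleinberg and Sandler [6, 7] generalize the model of [8]. Their algorithms approach a benchmark that knows individual preferences once the histories are long enough. Our concern is with histories too short for that.

The closest question comes from empirical Bayes estimation. Robbins [10] observed that binomial data with $s$ trials determine the Bayes rule for $s-1$ trials, and he proposed setting one trial aside. Our algorithm is his device. For squared error, Skibinsky [12] bounded the cost of the missing moment by $2^{-s}$. Li and Yang [9] recently found the exact exponential rate of the corresponding regret and extended the bound to monotone recalibration. Hernández [5] treats logarithmic loss, and Bogdanov et al. [3] prove related indistinguishability bounds for symmetric distributions. These results concern binary outcomes and additive error. We know of no earlier determination of the multiplicative loss over a large alphabet.

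Two techniques come from elsewhere. The hard populations of Section 3 use Shamir's secret sharing [11] and its ramp version [2]. Section 4 forges a purchase by copying an earlier one, which is the *sample amplification* idea of Axelrod et al. [1]. They show that order $\sqrt k$ samples are necessary and sufficient to forge one more with small constant error in total variation. Feldman et al. [4] bound the $\chi^2$ divergence of the copying step by $O(k/s^2)$. Our utilities can be polynomially small in $k$, so we must preserve the probabilities of rare events. We show that this moves the threshold to $\sqrt{k\log k}$.

### 2.2 Critique and scope of the model

As in [8], all histories have the same length. This matters: by Lemma 1, a large database with $s+1$ purchases per user reveals an optimal $s$-rule. Our results are thus about customers whose histories are as long as any on record, or longer (Section 3.3). We do not try to minimize the number of users our algorithm needs.

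### 2.3 Main results

In Section 3 we show that, for fixed $s$ and $k\to\infty$,
$$k^{-1/3}\ \le\ \rho(k,s)\ \le\ (3+o(1))\Big(\frac{s}{4k}\Big)^{1/3}.$$
For $s=2$, the main case of [8], the two sides differ asymptotically by a factor less than $2.39$. For a customer with $s+r-1$ purchases, the optimal exponent becomes $r/(2r+1)$.

In Section 4 we put $z=\sqrt{k\ln(ks)}/s$ and prove $G(k,s)=1+O(z+z^2)$. The error term has the right order whenever $k^{2/5+\kappa}\le s\le k^{3/5-\kappa}$, for any fixed $\kappa>0$.

## 3 Learning from other users

### 3.1 The HOLDOUT algorithm

The algorithm treats each user's last purchase as a label for the earlier ones.

> For a user whose first $s-1$ purchases are $x$, recommend a cluster $i$ that maximizes the number of users with sample $(x,i)$.

**Lemma 1** *Uniformly in $p$, $\Pi(\mathrm{HOLDOUT},p)/m=V_{s-1}(\mu_p)+O_{k,s}(m^{-1/2})$. Hence the ratio of HOLDOUT tends to $1/G(k,s)$ as $m\to\infty$.*

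**Proof:** Fix a deterministic $(s-1)$-rule $\delta$ and apply it to the first $s-1$ purchases of every user. Consider the fraction of users whose last purchase it predicts, and the average utility it earns. Each is an average of $m$ independent $[0,1]$ variables, and both have expectation equal to the utility of $\delta$ on $\mu_p$. There are finitely many rules, so the largest deviation among all these averages has expectation $O_{k,s}(m^{-1/2})$. HOLDOUT selects a rule that maximizes the first average, which proves the first claim.

The second claim follows from (1), since every population can be approximated by empirical ones with the same support. ■

When the clusters have equal sizes, they need not be known. Run HOLDOUT on items, restricted to rules that never output one of their inputs. Every cluster rule can be implemented in this way. A rule predicts the last item with probability $k/n$ times its utility, so the same proof applies. Given a user and her first $s-1$ items, a fixed rule's output equals her last item with probability at most $k/n$. Replacing the output arbitrarily in that event preserves a $1-k/n$ fraction of the limiting guarantee.

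### 3.2 Short histories: the effect of $k$ clusters

**Theorem 2**

*(a) For all $k,s\ge2$, $\rho(k,s)\ge1/G(k,s)\ge k^{-1/3}$.*

*(b) If $k\to\infty$ and $s=o(k^{1/7})$, then every algorithm, on any number of users, has ratio at most $(3+o(1))(s/(4k))^{1/3}$.*

*(c) If $s\le k^{1/4}/2$, then every algorithm, on any number of users, has ratio $O(k^{-1/8})$.*

The proof uses three lemmas. The first bounds the value of $r$ extra purchases. If a user's tastes are diffuse, the extra purchases can be guessed. If they are concentrated, repeating a purchased cluster already does well.

**Lemma 3** *For every population and all $t,r\ge1$, $V_{t+r}\le k^{r/(2r+1)}\,V_t$.*

**Proof:** Let $\delta$ be an optimal deterministic $(t+r)$-rule. Draw $p\sim\mu$, and then draw $X\in[k]^t$ and $Y\in[k]^r$ from $p$. Put
$$W=p_{\delta(X,Y)},\qquad R=\prod_{j=1}^r k\,p_{Y_j},$$
so that $\mathbf EW=V_{t+r}$.

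One possible $t$-rule appends $r$ uniformly random clusters and applies $\delta$. Therefore
$$V_t\ \ge\ \mathbf E\sum_{y\in[k]^r}k^{-r}p_{\delta(X,y)}\ \ge\ \mathbf E[W/R].$$

Next, $\mathbf E[p_{Y_j}\mid p]=\|p\|_2^2$. Independence and Jensen's inequality give $\mathbf E[R^{1/(2r)}\mid p]\le\sqrt k\,\|p\|_2$. Since $W\le\|p\|_2$, (1) yields
$$\mathbf E[WR^{1/(2r)}]\ \le\ \sqrt k\;\mathbf E\|p\|_2^2\ \le\ \sqrt k\,V_t .$$

With $a=1/(2r+1)$ we have $W=(W/R)^a\,(WR^{1/(2r)})^{1-a}$. Hölder's inequality now gives $\mathbf EW\le V_t^{\,a}(\sqrt k\,V_t)^{1-a}=k^{r/(2r+1)}V_t$. ■

For the impossibility result we need populations that generate identical data but call for different recommendations.

**Example 1.** *Let $s=2$. Take one cluster for each point of a finite affine plane, and a separate "target" cluster for each element of its field. A user picks a random nonvertical line and mostly buys points on it. Her favorite cluster, which she buys only occasionally, is the target numbered by her slope plus a shift $\theta$ common to all users.*

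*Someone who knows $\theta$ can find her favorite from two distinct points. But a sample that contains a target has room for only one point, and one point says nothing about the slope. Thus the data never reveal $\theta$.*

The general construction replaces lines by polynomials and makes several copies of each point. Let $Q$ be a prime and $\mathbb F$ the field of order $Q$. Take integers $r,B\ge1$ and a real $q$ with
$$Q^r+Q^2B\le k,\qquad 1/(QB)\le q<1,$$
and put $\ell=s+r-1$. We use $Q^r$ *target* clusters indexed by $\mathbb F^r$, and $Q^2B$ *point* clusters indexed by $\mathbb F\times\mathbb F\times[B]$. Any remaining clusters have probability zero.

For $\theta\in\mathbb F^r$, a user from the population $\mu_\theta$ is generated as follows. Choose a uniform polynomial $f$ over $\mathbb F$ of degree less than $\ell$. Let $\mathrm{top}(f)\in\mathbb F^r$ list its coefficients of degrees $s-1,\dots,\ell-1$. The user gives probability $q$ to the target $\mathrm{top}(f)+\theta$. She spreads the rest evenly over the $QB$ points $(a,f(a),b)$, where $a\in\mathbb F$ and $b\in[B]$. Let $\bar\mu$ be the average of the $\mu_\theta$.

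**Lemma 4** *The law of $s$ purchases is the same under every $\mu_\theta$. Moreover,*
$$V_\ell(\mu_\theta)\ge q\Big(1-\ell q-\frac{\ell^2}{2Q}\Big),\qquad V_\ell(\bar\mu)\le \ell q^2+\max\Big\{\frac q{Q^r},\frac1{QB}\Big\}.$$

**Proof:** Condition on which of the $s$ purchases are targets, and on the coordinates $a,b$ of the others. These choices are independent of $f$, and their law does not involve $\theta$. If no purchase is a target, $\theta$ has no effect on the sample.

Otherwise $f$ is evaluated at no more than $s-1$ distinct places. Whatever $\mathrm{top}(f)$ is, the $s-1$ lower coefficients make the values at these places independent and uniform. So the target is uniform and independent of those values, for every $\theta$. This proves the first claim.

By a union bound, $\ell$ purchases are all points with distinct first coordinates with probability at least $1-\ell q-\ell^2/(2Q)$. In that event a rule for $\mu_\theta$ can interpolate $f$, recommend $\mathrm{top}(f)+\theta$, and earn $q$.

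Under $\bar\mu$ the user's target is uniform and independent of $f$. It appears in her history with probability at most $\ell q$, and no recommendation earns more than $q$. Given a history in which it does not appear, each target has expected utility $q/Q^r$, and each point has utility at most $1/(QB)$. ■

Whenever the denominator below is positive, Lemma 4 gives $V_\ell(\bar\mu)\le\gamma\,V_\ell(\mu_\theta)$ for all $\theta$, where
$$\gamma=\frac{\ell q+\max\{Q^{-r},\,1/(qQB)\}}{1-\ell q-\ell^2/(2Q)}. \tag{2}$$

**Lemma 5** *Let $r=1$. For every $m$, every algorithm has ratio at most $\gamma$.*

**Proof:** Choose $\theta$ uniformly, and draw $p(1),\dots,p(m)$ independently from $\mu_\theta$. Fix a user $e$. Given $\theta$, the other users' samples are independent of $p(e)$ and her sample. By Lemma 4 their law does not depend on $\theta$, so this independence also holds unconditionally.

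The algorithm therefore acts on $e$ as a randomized $s$-rule, and $p(e)$ has law $\bar\mu$. Hence $\mathbf E\,\Pi(\mathrm{ALG},p)\le mV_s(\bar\mu)$.

On the other hand, applying the optimal rule for $\mu_\theta$ to $\mu_p$ shows that $\mathbf E[V_s(\mu_p)\mid\theta]\ge V_s(\mu_\theta)$. Thus $\Pi(\mathrm{ALG},p)-\gamma mV_s(\mu_p)$ has nonpositive expectation, and it is nonpositive for some $p$. ■

**Proof of Theorem 2:** Part (a) follows from Lemma 1 and Lemma 3 with $t=s-1$ and $r=1$. For the other parts we apply Lemma 5, with $\ell=s$.

For (b), choose a prime $Q\sim(k/(2s))^{1/3}$. Let $B=\lfloor(k-Q)/Q^2\rfloor\sim2sQ$ and $q=1/B$. The numerator of (2) is
$$\frac sB+\frac1Q\ \sim\ \frac3{2Q}\ \sim\ 3\Big(\frac s{4k}\Big)^{1/3}.$$
The denominator tends to one, because $s^7=o(k)$ implies $s^2=o(Q)$.

For (c), we may assume that $k$ is large. Choose a prime $Q\in[\sqrt k/4,\sqrt k/2]$, and let $B=1$ and $q=1/\sqrt{sQ}$. Then $s^2\le Q$ and $sq=1/(qQ)=\sqrt{s/Q}\le Q^{-1/4}$. Consequently $\gamma\le2Q^{-1/4}/(1/2-Q^{-1/4})=O(k^{-1/8})$. ■

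In the populations used for (b), the best $s$-rule earns $(1-o(1))q$, which is almost the utility of the strong benchmark. A user's own history nearly always determines her favorite cluster. What cannot be learned is how to read that history.

### 3.3 Customers with longer histories

Suppose the database holds $s$ purchases from each of $m$ independent users drawn from an unknown population $\mu$. A newcomer from $\mu$ arrives with $s+r-1$ purchases. We compare the expected utility of our recommendation to her with $V_{s+r-1}(\mu)$.

**Theorem 6** *For fixed $s\ge2$ and $r\ge1$, the best worst-case ratio for the newcomer, as $m\to\infty$, is $\Theta(k^{-r/(2r+1)})$.*

**Proof:** Apply the rule learned by HOLDOUT to her first $s-1$ purchases. As in Lemma 1, its expected utility tends to $V_{s-1}(\mu)$, uniformly in $\mu$. Lemma 3 gives the guarantee.

For the converse, take a prime $Q=\Theta(k^{1/(2r+1)})$ with $2Q^{2r+1}\le k$, and let $B=Q^{2r-1}$ and $q=Q^{-r}$. Let $\mu=\mu_\theta$ for a uniform $\theta$. As in Lemma 5, the database is independent of the newcomer, so any algorithm earns at most $V_\ell(\bar\mu)$ on average over $\theta$. For some $\theta$, its ratio is therefore at most $\gamma=(\ell+1+o(1))Q^{-r}$. ■

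The exponents $1/3,\,2/5,\,3/7,\dots$ increase to $1/2$, which is the exponent found in [8] for the strong benchmark.

## 4 How long must the histories be?

Approaching the strong benchmark requires $s=\Omega(k)$. To see this, give each user a random favorite that is twice as likely as every other cluster. With $o(k)$ purchases it almost never appears, and any algorithm earns only about half the optimum. The population benchmark can be approached much sooner.

Throughout this section, $L=\ln(ks)$ and $z=\sqrt{kL}/s$.

**Theorem 7**

*(a) There is an absolute constant $C$ such that $G(k,s)\le1+C(z+z^2)$ for all $k,s\ge2$.*

*(b) For every $\kappa\in(0,1/10)$ there is $c>0$ such that $G(k,s)\ge1+c(z+z^2)$ whenever $k$ is sufficiently large and $k^{2/5+\kappa}\le s\le k^{3/5-\kappa}$.*

### 4.1 Forging the last purchase

For part (a), we extend $s-1$ purchases to $s$ and apply the best $s$-rule. The analysis needs a lower bound on the repetitions in a genuine history. Write $\alpha_i$ for the number of times cluster $i$ occurs among $s$ draws from $p$. For a set $H$ of clusters, let $\alpha(H)$ and $p(H)$ denote the sums over $H$.

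**Lemma 8** *Let $h>0$, and let $H$ be a fixed set of at most $h$ clusters in the support of $p$. With probability at least $1-1/(2ks)$,*
$$\sum_{i\in H}\frac{\alpha_i(\alpha_i-1)}{p_i}\ \ge\ 2s\,\alpha(H)-s^2p(H)-6s\sqrt{hL}.$$

**Proof:** Put $\lambda_i=sp_i$ and $Y_i=\alpha_i(\alpha_i-1)/\lambda_i-2\alpha_i+\lambda_i$. The inequality says that $\sum_{i\in H}Y_i\ge-6\sqrt{hL}$. For every integer $\alpha_i\ge0$,
$$\lambda_i(Y_i+2)=(\alpha_i-1-\lambda_i)^2+\alpha_i-1\ \ge\ 0 .$$

Suppose first that the $\alpha_i$ are independent Poisson variables with means $\lambda_i$. Their factorial moments give $\mathbf EY_i=0$ and $\mathbf EY_i^2=2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, every $\tau>0$ satisfies
$$\mathbf E\,e^{-\tau(Y_i+2)}\le1-2\tau+3\tau^2\le e^{-2\tau+3\tau^2}.$$
Thus $\mathbf E\,e^{-\tau Y_i}\le e^{3\tau^2}$. Markov's inequality with $\tau=\sqrt{L/h}$ bounds the failure probability by $e^{-3L}=(ks)^{-3}$.

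The true counts are the Poisson counts conditioned on having total $s$. That event has probability $s^se^{-s}/s!\ge1/(3\sqrt s)$. The true failure probability is therefore at most $3\sqrt s/(ks)^3\le1/(2ks)$. ■

**Proof of Theorem 7(a):** We use two ways of forging a purchase.

> Given $s-1$ purchases, insert at a uniformly random position either (1) a uniformly random cluster, or (2) a copy of a uniformly random one of the purchases.

Fix $p$ and a history $x\in[k]^s$ of positive probability. Summing over the inserted position shows that the two methods produce $x$ with probabilities $R_1\prod_jp_{x_j}$ and $R_2\prod_jp_{x_j}$, where
$$R_1=\frac1s\sum_{j=1}^s\frac1{k\,p_{x_j}},\qquad R_2=\frac1{s(s-1)}\sum_{i:\,p_i>0}\frac{\alpha_i(\alpha_i-1)}{p_i}.$$

Let $\delta$ be an optimal deterministic $s$-rule, let $X$ be a genuine history, and put $W=p_{\delta(X)}\in[0,1]$. Forging a purchase and then applying $\delta$ is an $(s-1)$-rule. Hence $V_{s-1}\ge\mathbf E[WR]$ for any fixed convex combination $R$ of $R_1$ and $R_2$.

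Suppose that, for every $p$, we have $R\ge R_0$ with probability at least $1-1/(2ks)$, where $R_0>0$. Then by (1),
$$V_{s-1}\ \ge\ R_0\Big(V_s-\frac1{2ks}\Big)\ \ge\ R_0\Big(1-\frac1{2s}\Big)V_s. \tag{3}$$

*Case $z\le1/12$.* Apply Lemma 8 to the whole support of $p$, with $h=k$. It gives $R_2\ge1-6z$ with the required probability. Since $1/(2s)\le z$, (3) yields $G(k,s)\le1/((1-6z)(1-z))=1+O(z)$.

*Case $z>1/12$.* Let $h=s^2/(576L)$ and $H=\{i:p_i\ge1/h\}$. Then $|H|\le h$ and $6\sqrt{hL}=s/4$. Suppose that the inequality of Lemma 8 holds.

If $\alpha(H)\ge3s/4$, its right side is at least $s^2/4$, so $R_2\ge1/4$. Otherwise more than $s/4$ purchases lie outside $H$, so $R_1\ge h/(4k)=1/(2304z^2)$. Either way, $(R_1+R_2)/2\ge1/(4608z^2)$, and (3) gives $G(k,s)=O(z^2)$. ■

### 4.2 A population of random types

For part (b), we give each user a random set of ordinary clusters and an unrelated favorite. Each additional purchase shortens the list of user types consistent with the history. The number of types is chosen so that $s$ purchases identify the favorite with a small but useful probability.

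**Lemma 9** *Let $K=\lfloor k/2\rfloor$, and let $D,N$ be positive integers with $2s\le D<K$. Put*
$$\beta=\frac DK,\qquad \varepsilon=\frac{\beta^{-s}}N,\qquad \sigma=\sqrt{\frac sD},\qquad \lambda=\frac{s^2(1-\beta)^2}D .$$
*Then*
$$G(k,s)\ \ge\ \frac{(1-\sigma)(1-\varepsilon e^\lambda)}{\beta+3\sigma/\varepsilon}.$$

**Proof:** Use $K$ ordinary clusters and $K$ targets. Draw $N$ independent *types*, each consisting of a uniform $D$-element set of ordinary clusters and an independent uniform target. A type gives probability $q=1/\sqrt{sD}$ to its target and spreads the rest evenly over its set. Let $\mu$ be uniform on the $N$ types. Note that $q\ge1/D$ and $sq=1/(qD)=\sigma$.

For a sequence $x\in[K]^t$ of ordinary clusters, let $J_i(x)$ count the types whose target is $i$ and whose set contains all entries of $x$. Then $M_\mu(x,i)=q(1-q)^tJ_i(x)/(ND^t)$ for each target $i$. Define
$$S_t=\frac1{ND^t}\sum_{x\in[K]^t}\max_iJ_i(x).$$
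We have
$$V_s\ge q(1-\sigma)S_s,\qquad V_{s-1}\le q(S_{s-1}+2\sigma). \tag{4}$$
The first inequality uses $(1-q)^s\ge1-sq$. For the second, histories containing a target contribute at most $sq^2=q\sigma$. On the other histories, ordinary recommendations contribute at most $1/D=q\sigma$, and target recommendations contribute at most $qS_{s-1}$.

We now average over the types. If $x$ has $d$ distinct entries, a random set contains them with probability $\phi(x)=\prod_{j=0}^{d-1}(D-j)/(K-j)$. Also $\sum_{x\in[K]^t}\phi(x)=D^t$.

*Upper bound on $S_{s-1}$.* Always $\max_iJ_i\le1+\big(\sum_iJ_i(J_i-1)\big)^{1/2}$, and
$$\mathbf E\sum_iJ_i(J_i-1)=\frac{N(N-1)\phi(x)^2}K.$$
Thus $\mathbf E\max_iJ_i(x)\le1+N\phi(x)/\sqrt K$. Summing over $x$ gives
$$\mathbf ES_{s-1}\ \le\ \beta\varepsilon+K^{-1/2}\ \le\ \beta\varepsilon+\sigma. \tag{5}$$

*Lower bound on $S_s$.* The probability that no type contains $x$ is $(1-\phi(x))^N\le1/(N\phi(x))=\varepsilon\beta^s/\phi(x)$. So for $X$ uniform on $[K]^s$,
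$$\mathbf ES_s\ \ge\ \varepsilon\big(1-\varepsilon\,\mathbf E[\beta^s/\phi(X)]\big).$$

Reveal $X$ one entry at a time, and follow the quantity $\beta^j/\phi(X_1,\dots,X_j)$, which starts at one. Suppose that $d$ distinct entries have appeared before step $j$, and put $y=d/D\le1/2$. With probability $\beta y$ the next entry is a repeat, and the quantity is multiplied by $\beta$. Otherwise it is multiplied by $(1-\beta y)/(1-y)$. The expected multiplier is
$$\beta^2y+\frac{(1-\beta y)^2}{1-y}\ =\ 1+\frac{y(1-\beta)^2}{1-y}\ \le\ 1+\frac{2(j-1)(1-\beta)^2}D .$$
The product of these bounds over $j\le s$ is at most $e^\lambda$. Hence
$$\mathbf ES_s\ge\varepsilon(1-\varepsilon e^\lambda). \tag{6}$$

Every choice of types satisfies $V_s\le G(k,s)V_{s-1}$. Taking expectations and using (4)–(6) proves the lemma. ■

**Proof of Theorem 7(b):** All estimates below are uniform in the stated range of $s$, with constants depending on $\kappa$. In this range $L=\Theta(\ln k)$. Put $\eta=\min\{1,z\}$.

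Let $\beta_0\in(0,1)$ solve
$$\frac{(1-\beta_0)^2}{\beta_0}=\frac{\kappa K\ln k}{s^2}=\Theta(z^2).$$
Then $\beta_0=\Theta(\min\{1,z^{-2}\})$ and $1-\beta_0=\Theta(\eta)$. Take $D=\lceil\beta_0K\rceil$. Both $\beta_0K/s$ and $(1-\beta_0)K$ tend to infinity. Hence $2s\le D<K$ for large $k$, and $\beta$ obeys the same estimates as $\beta_0$. Since $(1-\beta)^2/\beta$ is decreasing on $(0,1)$, we also have $\lambda\le\kappa\ln k$.

Take $N=\lceil\beta^{-s}k^{2\kappa}/\eta\rceil$. Then $\varepsilon=\Theta(\eta k^{-2\kappa})$, and so $\varepsilon e^\lambda=o(\eta)$.

It remains to bound $\sigma$. If $z\le1$, then $D=\Theta(k)$ and
$$\frac{\sigma}{\beta\eta^2}=O\Big(\frac{s^{5/2}}{k^{3/2}}\Big)=O(k^{-5\kappa/2}).$$
If $z>1$, then $D=\Theta(s^2/\ln k)$ and
$$\frac{\sigma}{\beta\eta^2}=O\Big(\frac{k\ln^{3/2}k}{s^{5/2}}\Big)=O(k^{-5\kappa/2}\ln^{3/2}k).$$
In both cases $\sigma/\varepsilon=o(\beta\eta)$, and in particular $\sigma=o(\eta)$.

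Lemma 9 now gives $G(k,s)\ge(1-o(\eta))/\beta$. Since $1-\beta=\Theta(\eta)$,
$$G(k,s)-1\ \ge\ (1-o(1))\frac{1-\beta}\beta\ =\ \Theta(z+z^2).\qquad■$$

**Corollary 10** *Let $k\to\infty$, with $s=s(k)\ge2$. The limiting ratio $1/G(k,s)$ of HOLDOUT tends to one if and only if $s/\sqrt{k\ln k}\to\infty$. It tends to zero if and only if $s/\sqrt{k\ln k}\to0$.*

**Proof:** By passing to subsequences, it suffices to treat three ranges.

If $s>k^{0.55}$, then $z\to0$, and Theorem 7(a) gives $G\to1$.

If $k^{0.45}\le s\le k^{0.55}$, then Theorem 7 gives $G-1=\Theta(z+z^2)$, with $z=\Theta(\sqrt{k\ln k}/s)$.

If $s<k^{0.45}$, apply Lemma 9 with $D=\lceil k^{0.95}\rceil$ and $N=\lceil10\beta^{-s}\rceil$. Then $\lambda\le1$, $\sigma\le k^{-1/4}$ and $\varepsilon\in[1/20,1/10]$, so $G=\Omega(k^{0.05})$. ■

## 5 Conclusions

For every fixed history length, knowing the population can be worth a factor of order $k^{1/3}$ over unlimited data from that population, and it is never worth more. Holding out one purchase is optimal up to a constant factor in this regime. The same algorithm becomes nearly lossless once $s$ is much larger than $\sqrt{k\log k}$, long before histories suffice to approach the strong benchmark.

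Two questions remain open. First, the constant in Theorem 2 lies asymptotically between $1$ and $3(s/4)^{1/3}$, and we have not determined how it depends on $s$. Second, the threshold of Corollary 10 is sharp for HOLDOUT, but we have not shown that it is sharp for all algorithms. Our results place the length at which $\rho(k,s)$ approaches one between the orders $k^{1/4}$ and $\sqrt{k\log k}$.
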